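\documentclass[a4paper,11pt,openany,oneside]{memoir}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{preuve}{Proof}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\fin}{\hfill$\blacksquare$}

\title{Private minimum spanning trees of disagreement graphs:\\
nearly tight bounds in terms of the optimal weight}
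\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\hfill Abstract\hfill\null}
Pinot introduced $\ell_\infty$-weight differential privacy to handle graphs that sketch a survey: the $n$ nodes are yes/no questions, and each individual may affect every edge. We study the survey itself, on the complete graph in which an edge weighs the number of individuals who answer its two questions differently. For large $n$, $\epsilon\le1$ and $0<\delta\le\epsilon/n$, the best expected error of an $(\epsilon,\delta)$-differentially private spanning tree, over the databases whose minimum spanning tree weighs at most $W\ge1$, is
\[
\min\left\{\,nW,\ \ \frac{n^{9/7}\,W^{1/7}}{\epsilon^{6/7}},\ \ \frac{n^{3/2}}{\epsilon}\,\right\}
\]
up to factors polylogarithmic in $n$ and $1/\delta$.

The upper bound comes from a polynomial-time algorithm. The lower bound comes from a multi-scale fingerprinting code that interpolates between the codes of Boneh--Shaw and of Tardos. Under the same assumptions and up to the same factors, allowing an approximation ratio $\lambda\in[1,n/32]$ lowers the optimal additive error to $n^{3/2}/(\lambda^{1/6}\epsilon)$ and no further.

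Finally, the middle term is out of reach for every $\ell_\infty$-weight-differentially private algorithm and for every purely private one. The $\ell_\infty$ definition therefore loses a polynomial factor in the framework that motivated it.

\chapter*{Introduction}

The minimum spanning tree (MST) is a standard summary of the dependencies between the variables of a dataset, and the first step of many clustering methods. Sealfon~\cite{Sea16} studied its private release when neighboring weight functions are close in $\ell_1$. Pinot~\cite[Section~3.3]{Pin18} pointed out that this is ill-suited to a \emph{graph sketching framework}, where nodes are binary variables and one individual contributes to all the edges. He replaced $\ell_1$ by $\ell_\infty$ and gave the algorithm \textsc{PAMST}, whose error on unnormalized weights is $O(n^2\log n/\epsilon)$. It was applied to clustering in~\cite{PMY18}.

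The worst case of both models is now well understood. Hlad\'ik and T\v{e}tek~\cite{HT25} proved that \textsc{PAMST} is worst-case optimal under pure $\ell_\infty$ privacy. Under approximate $\ell_\infty$ privacy the error drops to $\tilde O(n^{3/2})$~\cite{MMS21,PR24}, and Pagh, Retschmeier, Wu and Zhang~\cite{PRWZ25} showed that this is optimal up to logarithmic factors. Tight bounds for $\ell_1$ are given in~\cite{IPR26}. Zou, Epasto, Fan and Das~\cite{ZEFD26} combine multiplicative and additive errors for Euclidean graphs, where neighboring datasets differ by a small move of one point. In a survey, by contrast, an individual is one \emph{coordinate} of all the points. To our knowledge, the $\ell_\infty$ bound $\tilde O(n^{3/2})$ is the best guarantee available in that setting.

The $\ell_\infty$ definition is only a relaxation of what a survey requires, because an individual changes the weights along a cut and not arbitrarily. We ask how much the relaxation costs. The answer depends on the weight of the optimal tree, which is small when most variables have a close relative. For instance, let $\epsilon$ be constant and $\delta$ inverse polynomial with $\delta\le\epsilon/n$, and suppose that the MST weighs at most $\sqrt n$. Up to polylogarithmic factors, $\ell_\infty$ privacy then forces error $n^{3/2}$, whereas the optimal error for protecting the individuals is $n^{19/14}$.

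Chapter~\ref{ch:frame} sets up the framework and states the results. Chapter~\ref{ch:alg} gives the algorithm. Chapter~\ref{ch:low} proves the lower bound and compares it with the bounds for the two stronger privacy notions. The earlier ideas that we use are credited at the start of each of these two chapters.

\chapter{The graph sketching framework}\label{ch:frame}

This chapter defines the problem, lists the standard tools, and states the main theorems. Throughout, $V$ is a set of $n\ge2$ nodes, $L=\lceil\log_2n\rceil$, and $0<\epsilon\le1$. The letter $c$ denotes a positive absolute constant that may change from line to line. The constants in $O(\cdot)$ are also absolute.

\section{Disagreement graphs}

\begin{deff}[Database and privacy]
A \emph{record} is a vector $z\in\{0,1\}^V$, and a \emph{database} is a finite multiset of records. Two databases are \emph{neighbors} if one is the other with one record added. An algorithm $\A$ is $(\epsilon,\delta)$-\emph{differentially private} if
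$\PP[\A(x)\in S]\le e^\epsilon\,\PP[\A(x')\in S]+\delta$
for all neighbors $x,x'$ and all sets $S$ of outputs.
\end{deff}

\begin{deff}[Disagreement graph and error]
A record $z$ \emph{separates} $u$ and $v$ if $z_u\ne z_v$. The \emph{disagreement graph} of $x$ is the complete graph on $V$ with weights
\[
w_x(u,v)=\#\{z\in x: z\text{ separates }u\text{ and }v\}.
\]
We write $\OPT(x)$ for the weight of its MST. The error of a spanning tree $\T$ is $\Err_x(\T)=w_x(\T)-\OPT(x)$.
\end{deff}

\begin{remark}
The framework of~\cite{Pin18} is presented with the co-occurrence counts $\#\{z:z_u=z_v=1\}$, and allows other similarities. The weight $w_x$ is the corresponding dissimilarity. If each record is entered together with its complement, the co-occurrence count becomes $|x|-w_x(u,v)$, so the trees of largest co-occurrence are the MSTs of $w_x$. All our results concern $w_x$.
\end{remark}

The function $w_x$ is a pseudometric. In particular every edge weighs at most $\OPT(x)$, so
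\begin{equation}\label{eq:trivial}
w_x(\T)\le n\,\OPT(x)\quad\text{for every spanning tree }\T.
\end{equation}

\section{Classical results}

We use four standard facts. See~\cite{DR14} for the first two and for the composition theorems.

\begin{enumerate}
\item[(F1)] \emph{Exponential mechanism}~\cite{MT07}. Draw $i$ among $K$ choices with probability proportional to $e^{-E_i/\tau}$. Then $\E[E_i]\le\min_jE_j+\tau\ln K$ and $\PP[E_i\ge\min_jE_j+\theta]\le Ke^{-\theta/\tau}$. If each $E_j$ changes by at most $\Delta$ between neighbors, the draw is $(2\Delta/\tau,0)$-differentially private.

\item[(F2)] \emph{Group privacy.} An $(\epsilon,\delta)$-differentially private algorithm satisfies the privacy inequality with parameters $(j\epsilon,\,je^{j\epsilon}\delta)$ for databases that are $j$ neighbor steps apart. Also, the privacy inequality implies $\E f(\A(x))\le e^\epsilon\,\E f(\A(x'))+\delta Y$ whenever $0\le f\le Y$.

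\item[(F3)] \emph{Private Kruskal}~\cite{MMS21,PRWZ25}. For $0<\delta\le1/2$, there is a polynomial-time $(\epsilon,\delta)$-differentially private algorithm with expected error $O(n^{3/2}L\sqrt{\ln(1/\delta)}/\epsilon)$. It runs Kruskal's algorithm and picks each edge by (F1) with $\tau=2\sqrt{8n\ln(1/\delta)}/\epsilon$. Privacy follows from advanced composition. Accuracy holds because, at step $i$, one of the $i$ lightest MST edges is still available.

\item[(F4)] \emph{Tours.} List the nodes of a spanning tree in depth-first preorder and close the list into a cycle. In every pseudometric, this tour is at most twice as long as the tree.
\end{enumerate}

\section{Main results}

Define
\[
\Phi(n,W,\kappa)=\min\left\{nW,\ \kappa^{6/7}n^{9/7}W^{1/7},\ \kappa n^{3/2}\right\}.
\]
The middle term is the smallest exactly when $\kappa n^{1/3}\le W\le\kappa n^{3/2}$. In both theorems privacy is required on all databases, and the bound on $\OPT$ concerns only accuracy. Running times count operations on real numbers at unit cost.

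\begin{theorem}[Upper bound]\label{th:up}
Let $0<\delta\le1/2$. For every $W\ge1$ there is a polynomial-time $(\epsilon,\delta)$-differentially private algorithm $\A$ such that, whenever $\OPT(x)\le W$,
\[
\E\,\Err_x(\A(x))=O(L^2)\cdot\Phi\big(n,W,\ln(2/\delta)/\epsilon\big).
\]
There is also such an algorithm that is not given $W$ and has expected error
$O(L^3)\cdot\Phi\big(n,\OPT(x),\ln(2L/\delta)/\epsilon\big)$ on every database $x$.
\end{theorem}

\begin{theorem}[Lower bound]\label{th:low}
Let $n$ exceed an absolute constant, and let $0\le\delta\le\epsilon/n$ and $W\ge1$. For every $(\epsilon,\delta)$-differentially private algorithm $\A$ that outputs a spanning tree, there is a database $x$ with $\OPT(x)\le W$ and
\[
\E\,\Err_x(\A(x))\ge c\,L^{-2}\,\Phi(n,W,1/\epsilon).
\]
\end{theorem}

\begin{corollary}[Multiplicative versus additive error]\label{co:trade}
Let $n$ exceed an absolute constant, and let $0<\delta\le\epsilon/n$ and $1\le\lambda\le n/32$. Consider the infimum of the numbers $\Gamma$ for which some $(\epsilon,\delta)$-differentially private algorithm satisfies
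\[
\E\,w_x(\A(x))\le\lambda\,\OPT(x)+\Gamma\quad\text{for all }x.
\]
This infimum is $n^{3/2}/(\lambda^{1/6}\epsilon)$, up to factors polylogarithmic in $n$ and $1/\delta$.
\end{corollary}

Thus an additive error of about $n^{4/3}/\epsilon$ is still necessary at ratio $n/32$, although by~\eqref{eq:trivial} none is needed at ratio $n$.

\chapter{A private algorithm for light trees}\label{ch:alg}

This chapter proves Theorem~\ref{th:up}. The algorithm links a random set of hubs by a spanner and then attaches every other node to a hub. All its data-dependent choices go through one primitive, the audited draw, which we present first.

Retiring an individual once it has been charged is a known principle. It appears in the set cover algorithm of Gupta et al.~\cite{GLMRT10} and in later work on individual privacy accounting~\cite{KMS21,FZ21,CL23,GKKMS24}. Here the charge of a record depends on the other records, so we retire records through rare public audits. The spanner is a private, online version of the greedy spanner of Alth\"ofer et al.~\cite{ADDJS93}.

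\section{Audited draws}

Let $0<\delta\le 1/2$, and set
\[
\alpha=1+\ln(2/\delta)/\epsilon,\qquad\kappa=10\alpha.
\]
Fix a number $\rho\ge\kappa$. The algorithm keeps a multiset of \emph{live} records, initially the whole database. We write $d(u,v)$ for the number of live records that separate $u$ and $v$. The pseudometric $d$ starts at $w_x$ and can only decrease.

\begin{deff}[Audited draw]
A \emph{menu} is a finite nonempty set of outcomes, each with a finite nonempty list of items. An item $i$ consists of a pair $e_i$ of possibly equal nodes and a real offset $o_i$. Its \emph{energy} is $E_i=d(e_i)+o_i$. For an outcome $b$, let $Z_b$ be the sum of $e^{-E_i/\rho}$ over the list of $b$. An \emph{audited draw} at temperature $\tau\ge\rho$ has two steps.
\begin{enumerate}
\item Publish an outcome $b$, drawn with probability proportional to $Z_b^{\rho/\tau}$.
\item Publish a coin of bias $(\kappa/\tau)^2$. If it comes up heads, perform an \emph{audit}: publish an item $i$ from the list of $b$, drawn with probability $e^{-E_i/\rho}/Z_b$, and delete every live record that separates $e_i$.
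\end{enumerate}
\end{deff}

\begin{prop}[Privacy of audited draws]\label{pr:priv}
Consider a procedure that makes a bounded number of audited draws. Suppose that it chooses each menu and temperature, and when to stop, from the previous publications and from data-independent randomness. Then its transcript is $(\epsilon,\delta)$-differentially private, whatever the bound on the number of draws.
\end{prop}

\begin{preuve}
Fix the data-independent randomness, and let $x'$ be $x$ with a record $z$ added. Run the procedure on $x$. Call $z$ \emph{alive} if it separates no audited pair so far, and set $\chi=2$ if $z$ is alive and $\chi=1$ otherwise. Let $R$ be the probability of the current transcript under $x'$ divided by its probability under $x$. We show that $\chi R^t$ is a supermartingale for $t\in\{\alpha,1-\alpha\}$. Note that $|t|/\tau\le|t|/\rho\le1/10$.

If $z$ is not alive, the two runs have the same live records, and $\chi R^t$ does not change. Suppose that $z$ is alive, and put $p=(\kappa/\tau)^2$. Let $h_b$ be the probability that an audit of $b$ picks a pair separated by $z$, and let $\bar h=\E h_b$, where $b$ is the drawn outcome. Adding $z$ multiplies $Z_b$ by
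\[
g_b=1-h_b+h_be^{-1/\rho}\in[e^{-h_b/\rho},1].
\]

\emph{The outcome.} Let $U_b=(\rho/\tau)\ln g_b\in[-h_b/\tau,0]$ and $\psi(s)=\ln\E e^{sU_b}$. The likelihood ratio of $b$ is $R_b=e^{U_b-\psi(1)}$, so $R_b^t\ge e^{-1/10}\ge0.9$. For $|s|\le\alpha$,
\[
\psi''(s)\le\frac{\E[U_b^2e^{sU_b}]}{\E e^{sU_b}}\le e^{1/10}\,\frac{\bar h}{\tau^2}.
\]
Since $\psi(0)=0$, the remainder formula for linear interpolation at $0$ and $1$ gives some $s\in[-\alpha,\alpha]$ with
\[
\ln\E R_b^t=\psi(t)-t\psi(1)=\tfrac12t(t-1)\psi''(s)\le0.56\,\alpha^2\bar h/\tau^2=0.0056\,p\bar h.
\]
Hence $\E R_b^t\le1+p\bar h/100$.

\emph{The audit.} Suppose that $b$ is audited. The likelihood ratio of the item is $e^{-1/\rho}/g_b$ if $z$ separates its pair, and $1/g_b$ otherwise. The $t$-th power of this ratio, times the new value of $\chi$, has expectation
\[
g_b^{-t}\big(2(1-h_b)+h_be^{-t/\rho}\big)\le e^{h_b/10}(2-0.89h_b)\le2e^{-0.345h_b}\le2(1-h_b/4).
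\]

The draw therefore multiplies $\chi R^t$ by a factor whose expectation is at most
\[
\E\big[R_b^t(1-ph_b/4)\big]\le1+p\bar h/100-0.9\,p\bar h/4\le1.
\]

It follows that, for the full transcript, $\E_xR^\alpha\le2$ and $\E_xR^{1-\alpha}\le2$. We conclude as for R\'enyi privacy~\cite{Mir17}. Since $\E_{x'}R^{\alpha-1}=\E_xR^\alpha$ and $2e^{-(\alpha-1)\epsilon}=\delta$, Markov's inequality gives $\PP_{x'}[R>e^\epsilon]\le\delta$ and $\PP_x[1/R>e^\epsilon]\le\delta$. These imply the two privacy inequalities.\fin
\end{preuve}

\section{The \textsc{HubTree} algorithm}

Assume that $\kappa n^{1/3}\le W\le\kappa n^{3/2}$. Write $W=\kappa n^{1/3}s^7$ with $1\le s\le n^{1/6}$, and set
\[
r=\kappa n^{1/3}s=(\kappa^6n^2W)^{1/7},\qquad\rho=\kappa s^3.
\]
Direct substitution gives
\begin{equation}\label{eq:par}
\kappa\le\rho\le r\le W\le n\rho,\qquad(\kappa/\rho)^2\,W=r,\qquad(\kappa/r)^2\,n\rho=r.
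\end{equation}
The two identities explain the exponents. Up to logarithmic factors, their left sides will count the records deleted while linking the hubs and while attaching the other nodes. Each deletion changes a weight by at most one, and $r$ is the error per edge that we aim for.

Let $J=\lceil W/\rho\rceil\le n$, $\theta=8L\rho$ and $D=8L$. The \emph{scales} are $\theta,2\theta,4\theta,\dots$, up to the first one that is at least $W$. There are at most $L$ scales, and the largest is at most $8LW$.

The algorithm maintains a public multigraph $H$ on the hubs, whose edge lengths are scales. Its shortest-path distance, possibly infinite, is denoted $d_H$. There are two kinds of draws.

\begin{itemize}
\item A \emph{link draw at scale $\ell$} has temperature $\rho$. Each pair $\{a,b\}$ of hubs with $d_H(a,b)>D\ell$ is an outcome, whose only item has pair $\{a,b\}$ and offset $0$. There is one more outcome $\bot$, whose only item has two equal nodes and offset $2\ell$. An audit of $\bot$ deletes nothing.

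\item An \emph{attachment draw for $v$} has temperature $r$, and its outcomes are the hubs. The list of $b$ has one item for each hub $a$ with $d_H(a,b)<\infty$. This item has pair $\{v,a\}$ and energy
\[
E(a,b)=d(v,a)+\frac{d_H(a,b)}{8D}.
\]
\end{itemize}

\begin{algorithm}[H]
\caption{\textsc{HubTree}$(x,W,\epsilon,\delta)$}
\begin{algorithmic}
\STATE Choose a uniformly random set $A\subset V$ of $J$ hubs. Let $H$ have no edges.
\FOR{each $v\in V$}
\REPEAT
\STATE Make a \emph{pass}: one link draw per scale, in increasing order. As soon as a draw at a scale $\ell$ returns a pair, add this pair to $H$ with length $\ell$ and end the pass.
\UNTIL{a pass returns $\bot$ at every scale}
\STATE If $v\notin A$, make an attachment draw for $v$ and call its outcome $b(v)$.
\ENDFOR
\RETURN a spanning tree of $H$ (any tree on $A$ if $H$ is disconnected), together with the edges $\{v,b(v)\}$ for $v\notin A$.
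\end{algorithmic}
\end{algorithm}

A pair is added at most once per scale. So there are at most $Ln^2/2+n$ passes and at most $n^4$ link draws, and the running time is polynomial. By Proposition~\ref{pr:priv}, \textsc{HubTree} is $(\epsilon,\delta)$-differentially private on all databases.

\section{Accuracy}

Assume now that $\OPT(x)\le W$. By (F4), we can fix a tour of $V$ whose $w_x$-length is at most $2W$.

\begin{lemma}\label{le:hubs}
$\E\sum_v\min_{a\in A}w_x(v,a)\le2n\rho$.
\end{lemma}

\begin{preuve}
Send each node forward along the tour until it meets a hub. A tour edge is used by the maximal run of non-hubs that ends at its tail. This run has expected length $(n-J)/(J+1)\le n/J$. The expected total distance is thus at most $2Wn/J\le2n\rho$.\fin
\end{preuve}

Call a link draw \emph{bad} if the energy of its outcome exceeds the smallest energy on the menu by at least $\theta$. By (F1), a bad draw occurs with probability at most $n^4\cdot n^2e^{-8L}\le n^{-2}$.

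\begin{lemma}\label{le:span}
As long as no bad draw has occurred, the following statements hold.
\begin{enumerate}
\item[(a)] An edge $e$ of length $\ell$ has $d(e)\le3\ell$ from the moment it is drawn. Hence $d\le3d_H$ on the hubs.
\item[(b)] Whenever the repeat loop ends, $d_H(a,b)\le D\,(2d(a,b)+\theta)$ for all hubs $a,b$.
\item[(c)] The total length of $H$ is $O(L^2W)$.
\end{enumerate}
\end{lemma}

\begin{preuve}
A pair drawn at scale $\ell$ has $d(e)<2\ell+\theta\le3\ell$, which gives (a). If $\bot$ is drawn at scale $\ell$, then every pair on the menu has $d(e)>2\ell-\theta\ge\ell$. In other words,
\begin{equation}\label{eq:inv}
d(a,b)\le\ell\ \Longrightarrow\ d_H(a,b)\le D\ell\qquad\text{for all hubs }a,b.
\end{equation}
A draw that returns $\bot$ changes neither $d$ nor $H$. So~\eqref{eq:inv} holds at all scales when the loop ends. Since $d(a,b)\le W$, some scale lies in $[d(a,b),\,2d(a,b)+\theta]$, and (b) follows.

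For (c), fix a scale $\ell$. We partition the hubs into $K_\ell\le n$ groups, each of which has $d_H$-diameter at most $\ell$ whenever an edge of length $\ell$ is added.
\begin{itemize}
\item If $\ell<D\theta$, take singletons, so that $K_\ell=J$.
\item Otherwise there is a scale $\ell'\in(\ell/(2D),\ell/D]$. Cut the tour into at most $1+2W/\ell'$ arcs of length at most $\ell'$, and group the hubs by arc. Then $K_\ell\le1+4DW/\ell$. When an edge of length $\ell$ is added, the same pass has returned $\bot$ at scale $\ell'$. So~\eqref{eq:inv} bounds the diameters by $D\ell'\le\ell$.
\end{itemize}
The edges of length $\ell$ form a multigraph on the groups. Suppose that it has a cycle of $q\ge1$ edges, and let $\{a,b\}$ be the last of them to be added. Just before that, $d_H(a,b)\le(q-1)\ell+q\ell$. This distance exceeded $D\ell$, so $q>4L$.

A multigraph with $K_\ell\le n$ vertices and at least $2K_\ell$ edges has a cycle of length at most $2L+2\le4L$. Indeed, if it is simple, it has a subgraph of minimum degree $3$, and a breadth-first search of that subgraph finds such a cycle. Hence $H$ has fewer than $2K_\ell$ edges of length $\ell$. Its total length is at most
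\[
2\sum_\ell K_\ell\,\ell\le4D\theta J+2\sum_\ell(\ell+4DW)=O(L^2W),
\]
where we used $J\le2W/\rho$.\fin
\end{preuve}

\begin{lemma}\label{le:att}
Condition on a history without bad draws that leads to an attachment draw for $v$. Let $d$ be the pseudometric at that time, and let $d_0=\min_{a\in A}d(v,a)$. Then
\[
\E\,d(v,b(v))\le24D\,(d_0+2r\ln n).
\]
Moreover, given any outcome and given that it is audited, the expected number of deleted records is at most $2d_0+\theta$.
\end{lemma}

\begin{preuve}
By Lemma~\ref{le:span}(b), $H$ is connected, so every list contains all the hubs. Let $a_0$ be a hub nearest to $v$, and let $F(b)=-\rho\ln Z_b$. The outcome $b$ has probability proportional to $e^{-F(b)/r}$, and $F(a_0)\le E(a_0,a_0)=d_0$. So (F1) gives $\E F(b)\le d_0+r\ln n$.

By Lemma~\ref{le:span}(a), $d(v,b)\le d(v,a)+3d_H(a,b)\le24D\,E(a,b)$ for every hub $a$. Also $\min_aE(a,b)\le F(b)+\rho\ln n$. Since $\rho\le r$, the first claim follows.

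Now fix $b$, and let $a$ be the hub chosen by the audit. The audit deletes $d(v,a)$ records. By (F1),
\[
\E\big[E(a,b)-E(a_0,b)\big]\le\rho\ln n\le\theta/8.
\]
On the other hand, Lemma~\ref{le:span}(b) and $d(a,a_0)\le d(v,a)+d_0$ give
\[
E(a,b)-E(a_0,b)\ge d(v,a)-d_0-\frac{d_H(a,a_0)}{8D}\ge\frac34d(v,a)-\frac54d_0-\frac\theta8.
\]
Hence $\E\,d(v,a)\le\frac53d_0+\frac13\theta$.\fin
\end{preuve}

\begin{prop}\label{pr:acc}
If $\kappa n^{1/3}\le W\le\kappa n^{3/2}$ and $\OPT(x)\le W$, the output $\T$ of \textsc{HubTree} satisfies $\E\,w_x(\T)=O(L^2nr)$.
\end{prop}

\begin{preuve}
Let $X$ be the number of records deleted before the first bad draw, or in the whole run if there is none. Each audit coin is independent of the past and of the outcome just drawn. By Lemma~\ref{le:span}(a),(c) and~\eqref{eq:par}, link draws contribute at most
\[
(\kappa/\rho)^2\cdot O(L^2W)=O(L^2r)
\]
to $\E X$. By Lemmas~\ref{le:hubs} and~\ref{le:att}, and because $d\le w_x$, attachment draws contribute at most
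\[
(\kappa/r)^2(4n\rho+n\theta)=O(Lr).
\]
So $\E X=O(L^2r)$.

Suppose that no draw is bad. The weight $w_x(e)$ of an edge of $\T$ is then at most $X$ plus the value of $d(e)$ when $e$ was drawn. These values sum to $O(L^2W)$ over the edges of $H$. Over the attachments made before any bad draw, their expected sum is $O(Ln\rho+L^2nr)$, by Lemmas~\ref{le:hubs} and~\ref{le:att}. Runs without a bad draw thus contribute $O(L^2W+L^2nr)=O(L^2nr)$ to $\E\,w_x(\T)$. By~\eqref{eq:trivial}, the other runs contribute at most $n^{-2}\cdot nW\le r$.\fin
\end{preuve}

\begin{preuve}[of Theorem~\ref{th:up}]
Suppose first that $W$ is given. If $W<\kappa n^{1/3}$, output a fixed tree and use~\eqref{eq:trivial}. If $W>\kappa n^{3/2}$, use (F3). Otherwise use Proposition~\ref{pr:acc}, in which $nr=\kappa^{6/7}n^{9/7}W^{1/7}$. In each case the error is $O(L^2)\Phi(n,W,\kappa)$, and $\kappa\le20\ln(2/\delta)/\epsilon$.

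Suppose now that $W$ is not given. Let $\kappa'=O(L\ln(2L/\delta)/\epsilon)$ be the value of $\kappa$ for the privacy parameters $(\epsilon/(6L),\delta/(3L))$. With these parameters, run (F3), and run \textsc{HubTree} for each $W=2^j\kappa'n^{1/3}\le\kappa'n^{3/2}$ with $j\ge0$. This makes at most $3L$ runs. Select one of the resulting trees by (F1), with energy $w_x(\T)$ and $\tau=4n/\epsilon$. By basic composition, the whole procedure is $(\epsilon,\delta)$-differentially private.

If $\OPT(x)<\kappa'n^{1/3}$, the claim follows from~\eqref{eq:trivial}. Otherwise, either some run has $\OPT(x)\le W\le2\OPT(x)$, or $\OPT(x)\ge\kappa'n^{3/2}/2$. In both cases one of the trees has expected error $O(L^2)\Phi(n,\OPT(x),\kappa')$. The selection adds at most $4n\ln(3L)/\epsilon=O(\kappa'n)$, which is smaller. Finally, $\Phi(n,W,a\kappa)\le a\,\Phi(n,W,\kappa)$ for $a\ge1$.\fin
\end{preuve}

\chapter{A matching lower bound}\label{ch:low}

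This chapter proves Theorem~\ref{th:low} and Corollary~\ref{co:trade}, and then treats the two stronger privacy notions.

Bun, Ullman and Vadhan~\cite{BUV14} showed how fingerprinting codes give lower bounds in differential privacy. The code of Boneh and Shaw~\cite{BS98} has nested columns in a secret order. Its disagreement graph has a very light MST, but it handles only about $n^{1/3}$ individuals. The code of Tardos~\cite{Tar08} handles about $\sqrt n$ individuals, but its columns are independent and its MST is heavy.

We use $B$ nested codes side by side, and erase individuals from them at random at every dyadic scale, with Tardos-type biases. The resulting code handles about $\sqrt B\,(n/B)^{1/3}$ individuals, and its MST weighs at most $B$ times that number. Hiding the roles of the columns by a random permutation goes back to~\cite{BS98}; see also~\cite{PTU24}.

\section{A fingerprinting lemma}

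The next lemma says that a private algorithm that rarely flags all-zero columns cannot flag many columns of any kind. Its proof adapts the correlation argument of~\cite{DSSUV15,SU17} to a prior concentrated near $1$.

For $0<\beta\le1$, let $\mu_\beta$ be the law of $\sin^2\phi$, where $\phi$ is uniform on $(0,\pi/2)$ with probability $\beta$ and equals $\pi/2$ otherwise. Its mean is $1-\beta/2$.

\begin{lemma}\label{le:fp}
Let $p_1,\dots,p_B$ be independent with law $\mu_\beta$. Given them, let $(\omega_{ib})$ be a $\nu\times B$ matrix of independent bits with $\E\,\omega_{ib}=p_b$. Let $S\subset\{1,\dots,B\}$ be computed from this matrix by an algorithm that is $(2,15/B)$-differentially private with respect to replacing one row. Put $f_b(p)=\PP[b\in S\mid p_b=p]$. Then
\[
\E|S|\le2\sum_bf_b(0)+700\,\nu^2/\beta^2.
\]
\end{lemma}

\begin{preuve}
Write $p_b=\sin^2\phi_b$, $G(\phi)=\PP[\phi_b>\phi]$ and $g_b(\phi)=f_b(\sin^2\phi)$. Define
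\[
\xi_{ib}=G(\phi_b)\,\frac{\omega_{ib}-p_b}{\sqrt{p_b(1-p_b)}}\quad\text{if }p_b<1,\qquad\xi_{ib}=0\quad\text{if }p_b=1.
\]
Given the $p_b$, these variables are independent and centered, with variance at most $1$. The function $f_b$ is a polynomial, and differentiating the Bernoulli likelihood gives, for $0<\phi<\pi/2$,
\[
g_b'(\phi)\,G(\phi)=2\,\E\Big[\mathbf 1_{b\in S}\sum_i\xi_{ib}\,\Big|\,\phi_b=\phi\Big].
\]
We have $\PP[b\in S]=\E g_b(\phi_b)=g_b(0)+\int_0^{\pi/2}g_b'G$, and $\phi_b$ has density $2\beta/\pi$ on $(0,\pi/2)$. Summing over $b$,
\begin{equation}\label{eq:fp}
\E|S|=\sum_bf_b(0)+\frac\pi\beta\sum_{i=1}^\nu\E\sum_{b\in S}\xi_{ib}.
\end{equation}

Fix $i$, and let $S'$ be the output when row $i$ is replaced by a conditionally independent copy. Given the $p_b$, the set $S'$ is independent of the original row $i$. Hence
\[
\E\Big(\sum_{b\in S'}\xi_{ib}\Big)^2\le\E|S'|=\E|S|.
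\]
Condition on the $p_b$ and on both matrices, and apply (F2) to the positive part of $\sum_{b\in S}\xi_{ib}$, which is at most $\sum_b|\xi_{ib}|$. Taking expectations,
\[
\E\sum_{b\in S}\xi_{ib}\le e^2\sqrt{\E|S|}+\frac{15}B\,\E\sum_b|\xi_{ib}|\le e^2\sqrt{\E|S|}+15.
\]
Insert this in~\eqref{eq:fp} and use $a\sqrt y\le(a^2+y)/2$. We obtain
$\E|S|\le2\sum_bf_b(0)+(\pi e^2\nu/\beta)^2+30\pi\nu/\beta$,
which implies the claim.\fin
\end{preuve}

\section{The multi-scale code}

For a database $x$, let $h_x(v)=\sum_{z\in x}z_v$ be the \emph{height} of $v$, and set
\[
\bar w_x(u,v)=|h_x(u)-h_x(v)|\le w_x(u,v).
\]
We prove the lower bound for these smaller weights.

\begin{prop}\label{pr:code}
Let $0\le\delta\le\epsilon/n$. Let $k\le1/\epsilon$ and $B$ be positive integers, and let $m,N\ge1$ be powers of two, with
\begin{equation}\label{eq:cond}
2^{22}L^2m^3B\le n,\qquad N\le\frac{m\sqrt B}{2^9L}.
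\end{equation}
There is a random database $x$ with $kN$ records such that $\OPT(x)\le kBN$ always holds, and every $(\epsilon,\delta)$-differentially private algorithm $\A$ that outputs a spanning tree satisfies
\[
\E\,\bar w_x(\A(x))\ge knN/16.
\]
\end{prop}

The rest of this section proves the proposition. Conditions~\eqref{eq:cond} imply $n\ge2^{22}$ and $N\le\sqrt n$.

\paragraph{Intervals.}
The individuals are $1,\dots,N$. The \emph{levels} are the powers of two $M$ with
\[
M_0:=\min(m,N)\le M\le M_1:=\min(32m^2,N).
\]
There are at most $L$ levels. The \emph{intervals} of level $M$ are the $M$ sets $(jN/M,(j+1)N/M]$ of individuals. A \emph{position} is an endpoint of an interval.

\paragraph{Clumps.}
There are $B$ \emph{chains}. Each chain $b$ has a \emph{clump} $Q_{b,t}$ of nodes at each position $t$. If $0<t<N$, and $M$ is the smallest level at which $t$ is an endpoint, the clump has size
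\[
q_M=2^{20}Lm^3/M,
\]
which is an integer. These clumps use at most $2^{20}L^2m^3B\le n/4$ nodes. The other nodes are shared as evenly as possible among the $2B$ end clumps $Q_{b,0}$ and $Q_{b,N}$. Each end clump thus has at least $n/(4B)\ge2^{20}L^2m^3$ nodes. In particular, the two clumps at the endpoints of an interval of level $M$ both have at least $q_M$ nodes.

The nodes are assigned to clumps of these sizes uniformly at random. For $v\in Q_{b,t}$ we write $\pos(v)=t$.

\paragraph{Records.}
Let $\beta=1/(16L)$. Independently of the assignment, and independently for each chain $b$ and interval $I$, draw $p_{b,I}$ from $\mu_\beta$. Then draw independent bits $\omega_{i,b,I}$ of mean $p_{b,I}$, one for each $i\in I$. Individual $i$ is \emph{active} in chain $b$ if $\omega_{i,b,I}=1$ for every interval $I$ containing $i$. Its record has value $1$ at $v\in Q_{b,t}$ exactly when $i\le t$ and $i$ is active in chain $b$. The database $x$ contains $k$ copies of each record.

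The nodes of a clump are at distance $0$ from each other, and so are all nodes at position $0$. Joining the consecutive clumps of a chain costs at most $kN$. Hence $\OPT(x)\le kBN$.

An individual is inactive in a given chain with probability at most $L\beta/2=1/32$. So, for every node $v$,
\begin{equation}\label{eq:height}
\pos(v)-h_x(v)/k\ge0,\qquad\E\big[\pos(v)-h_x(v)/k\big]\le N/32.
\end{equation}
Changing the record of one individual takes at most $2k$ neighbor steps. By (F2), $\A$ is $(2,15/n)$-differentially private with respect to such a change.

\paragraph{The test.}
Turn $\T=\A(x)$ into a tour as in (F4), by a fixed rule that looks only at $\T$. Let $v^+\ne v$ be the successor of $v$ on this tour, and let $y_v=\pos(v^+)/N\in[0,1]$. Let $Y_{b,t}$ be the average of $y_v$ over $Q_{b,t}$. For an interval $I=(s,t]$ of level $M$, set
\[
\Delta_{b,I}=Y_{b,t}-Y_{b,s},\qquad\sigma_M=8\sqrt{L/q_M}=2^{-7}\sqrt{M/m^3}.
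\]
Call $I$ \emph{steep} in chain $b$ if $\Delta_{b,I}>\sigma_M$.

\begin{lemma}\label{le:null}
Fix values of all the bits for which no individual of $I$ is active in chain $b$. Then $I$ is steep in chain $b$ with conditional probability at most $n^{-2}$.
\end{lemma}

\begin{preuve}
Let $I=(s,t]$ have level $M$. Condition also on the set $U=Q_{b,s}\cup Q_{b,t}$ and on the clump of every node outside $U$. Each record is constant on $U$, so the database does not depend on how $U$ is split between the two clumps. We may therefore condition on $\T$ as well, and the split remains uniformly random.

First we bound the mean. We have
\[
\E\Delta_{b,I}=\frac1{|U|}\sum_{v\in U}\Big(\E[y_v\mid v\in Q_{b,t}]-\E[y_v\mid v\in Q_{b,s}]\Big).
\]
The term of $v$ is zero if $v^+\notin U$. If $v^+\in U$, it is negative, because $v^+$ is less likely to lie in $Q_{b,t}$ when $v$ does. So $\E\Delta_{b,I}\le0$.

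Next let $q\ge q_M$ be the size of the smaller clump. Write $\Delta_{b,I}=\sum_{v\in U}\gamma_vy_v$, where $|\gamma_v|\le1/q$. Swapping two nodes between the clumps affects only their own terms and those of their predecessors on the tour. It thus changes $\Delta_{b,I}$ by at most $8/q$.

Reveal the $q$ nodes of the smaller clump one at a time. Two choices for the next node can be coupled so that the final splits differ by at most one swap. Hence each increment of the Doob martingale lies in an interval of length $8/q$. The Azuma--Hoeffding inequality gives
\[
\PP[\Delta_{b,I}>\sigma_M]\le\exp(-q\sigma_M^2/32)\le e^{-2L}\le n^{-2}.
\]
This proves the lemma.\fin
\end{preuve}

Let $K_M$ be the expected number of steep intervals of level $M$, averaged over the $B$ chains.

\begin{lemma}\label{le:steep}
For every level, $K_M\le2m^2/M$. Moreover $K_{M_1}\le1/16$.
\end{lemma}

\begin{preuve}
Fix an interval $I$ of level $M$, and let $S$ be the set of chains in which $I$ is steep. View $S$ as a randomized function of the $(N/M)\times B$ matrix $(\omega_{i,b,I})_{i,b}$. Its internal randomness consists of the assignment, the bits of the other intervals and the coins of $\A$. All of these are independent of the matrix and of the $p_{b,I}$.

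Replacing row $i$ changes only the record of individual $i$, and $S$ is determined by $\T$ and the assignment. So this function is $(2,15/n)$-differentially private. If $p_{b,I}=0$, no individual of $I$ is active in chain $b$, so $f_b(0)\le n^{-2}$ by Lemma~\ref{le:null}. Apply Lemma~\ref{le:fp}, sum over the $M$ intervals and divide by $B$:
\[
K_M\le\frac{2M}{n^2}+\frac{700N^2}{\beta^2BM}\le\frac{m^2}M+\frac{m^2}M.
\]
The last step uses $M\le\sqrt n$ and~\eqref{eq:cond}.

If $M_1=32m^2$, the second claim follows. Otherwise $M_1=N$, and each interval of that level is a single individual $I=\{i\}$. Setting $\omega_{i,b,I}$ to $0$ changes only the record of $i$. By privacy and Lemma~\ref{le:null}, $I$ is steep in chain $b$ with probability at most $e^2/n^2+15/n\le23/n$. Hence $K_N\le23/\sqrt n\le1/16$.\fin
\end{preuve}

\begin{preuve}[of Proposition~\ref{pr:code}]
Fix a chain $b$. Start from the intervals of level $M_0$, and repeatedly replace each steep interval of level less than $M_1$ by its two halves. The result is a partition of $(0,N]$, over which the values $\Delta_{b,I}$ sum to $Y_{b,N}-Y_{b,0}$. Each part is of one of three kinds:
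\begin{itemize}
\item a non-steep interval of level $M_0$, which contributes at most $\sigma_{M_0}$;
\item a non-steep half of a steep interval of some level $M<M_1$, which contributes at most $\sigma_{2M}$;
\item a steep interval of level $M_1$, which contributes at most $1$.
\end{itemize}
Levels $M<M_1$ exist only if $M_0=m$. Take expectations, average over the chains and use Lemma~\ref{le:steep}:
\begin{align*}
\frac1B\sum_b\E[Y_{b,N}-Y_{b,0}]
&\le M_0\sigma_{M_0}+\sum_{M_0\le M<M_1}2K_M\sigma_{2M}+K_{M_1}\\
&\le\frac1{128}+\frac{\sqrt2}{32}\sum_{j\ge0}2^{-j/2}+\frac1{16}\ \le\ \frac14.
\end{align*}

A node $v$ at position $0$ has $|\pos(v)-\pos(v^+)|=Ny_v$, and a node at position $N$ has $|\pos(v)-\pos(v^+)|=N(1-y_v)$. Counting only the end clumps,
\[
\E\sum_v|\pos(v)-\pos(v^+)|\ge\frac{nN}{4B}\sum_b\E[Y_{b,0}+1-Y_{b,N}]\ge\frac{3nN}{16}.
\]
Each node lies on two tour edges. So by~\eqref{eq:height}, replacing $\pos$ by $h_x/k$ loses at most $nN/16$ in expectation. The tour therefore has expected $\bar w_x$-length at least $knN/8$. By (F4), the expected $\bar w_x$-weight of $\T$ is at least half of this.\fin
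\end{preuve}

\section{Choice of the parameters}

Let $B^*=n/(2^{22}L^2)$, and take $n$ large. For an integer $1\le B\le B^*$, let $m$ be the largest power of two allowed by~\eqref{eq:cond}. The upper limit on $N$ in~\eqref{eq:cond} is then
\begin{equation}\label{eq:N}
N^*(B)=\frac{m\sqrt B}{2^9L}\ge c\,\frac{n^{1/3}B^{1/6}}{L^{5/3}}\ge1.
\end{equation}
In particular, $N^*(B)\ge c\sqrt n/L^2$ when $B\ge B^*/2$.

\begin{preuve}[of Theorem~\ref{th:low}]
Let $k=\lfloor\min(W,1/\epsilon)\rfloor$ and $W'=W/k$, and set
\[
R=\min\{W',\ (n^2W')^{1/7},\ \sqrt n\}\ge1.
\]
If $W\ge1/\epsilon$ then $k\ge1/(2\epsilon)$, and otherwise $k\ge W/2$. In both cases $knR\ge\frac12\Phi(n,W,1/\epsilon)$.

Take $B=\lfloor\min(W'/R,B^*)\rfloor$. Either $B\ge B^*/2$, or $B\ge W'/(2R)$. In the second case, $R^7\le n^2W'$ gives $n^{1/3}B^{1/6}\ge R/2$. In both cases~\eqref{eq:N} yields $N^*(B)\ge cR/L^2$.

Let $N$ be the largest power of two that is at most $\min(R,N^*(B))$. The database of Proposition~\ref{pr:code} has $\OPT(x)\le kBN\le W$. The expected error on it is at least
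\[
kN(n/16-B)\ge knN/32\ge c\,knR/L^2.
\]
Some database in the support attains this bound.\fin
\end{preuve}

\begin{preuve}[of Corollary~\ref{co:trade}]
For the lower bound, take $k=\lfloor1/\epsilon\rfloor$ and $B=\lfloor\min(n/(32\lambda),B^*)\rfloor\ge1$. Let $N$ be the largest power of two that is at most $N^*(B)$. Proposition~\ref{pr:code} and~\eqref{eq:N} give
\[
\Gamma\ge kN\Big(\frac n{16}-\lambda B\Big)\ge\frac{knN}{32}\ge\frac{c\,n^{3/2}}{\lambda^{1/6}L^2\epsilon}.
\]

For the upper bound, the second algorithm of Theorem~\ref{th:up} has expected error at most $\Phi_0:=\Lambda\,\Phi(n,\OPT(x),1/\epsilon)$, where $\Lambda$ is polylogarithmic in $n$ and $1/\delta$. If $\lambda<2$, use $\Phi_0\le\Lambda n^{3/2}/\epsilon$. If $\lambda\ge2$, the weighted inequality of arithmetic and geometric means gives
\[
\Phi_0\le\big((\lambda-1)\OPT(x)\big)^{1/7}\left(\frac{\Lambda^{7/6}n^{3/2}}{(\lambda-1)^{1/6}\epsilon}\right)^{6/7}
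\le(\lambda-1)\OPT(x)+\frac{\Lambda^{7/6}n^{3/2}}{(\lambda-1)^{1/6}\epsilon}.
\]
Adding $\OPT(x)$ completes the proof.\fin
\end{preuve}

\section{Comparison with the stronger privacy notions}

An algorithm is \emph{$\ell_\infty$-weight-differentially private} if it takes a weight function as input and satisfies the privacy inequality whenever $\|w-w'\|_\infty\le1$. The radius in~\cite{Pin18} is $1/2$, which is the same definition after rescaling the weights. The next result shows that the middle term of $\Phi$ disappears under this notion, and also under pure privacy. Its second part is a standard packing argument, as in~\cite{HT25}.

\begin{prop}\label{pr:cmp}
Let $n$ exceed an absolute constant, and let $W\ge1$.
\begin{enumerate}
\item[(a)] Let $0\le\delta\le\epsilon/n$. Every $(\epsilon,\delta)$-$\ell_\infty$-weight-differentially private algorithm has expected error at least $cL^{-2}\min\{nW,\,n^{3/2}/\epsilon\}$ on some disagreement graph whose MST weighs at most $W$.
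\item[(b)] Every $(\epsilon,0)$-differentially private algorithm has expected error at least $c\min\{nW,\,n^2/\epsilon\}$ on some database with $\OPT(x)\le W$.
\end{enumerate}
\end{prop}

\begin{preuve}
(a) Let $\A$ be the algorithm. Adding a record raises each height by $0$ or $1$, so it changes each value of $\bar w_x$ by at most $1$. Hence $x\mapsto\A(\bar w_x)$ is $(\epsilon,\delta)$-differentially private.

Apply Proposition~\ref{pr:code} to this map, with $k=\lfloor\min(W,1/\epsilon)\rfloor$ and $B=\lfloor B^*\rfloor$. Take for $N$ the largest power of two that is at most $\min(W/k,N^*(B))$. Then $kN\ge cL^{-2}\min\{W,\sqrt n/\epsilon\}$.

The weights $\bar w_x$ form the disagreement graph of the $kN$ records $v\mapsto\mathbf 1[h_x(v)\ge t]$, for $t=1,\dots,kN$. Sorting the nodes by height gives a path of weight at most $kN\le W$ in this graph. The expected error is therefore at least $kN(n/16-1)$.

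(b) Let $x$ consist of $k=\lfloor\min\{W,(n-1)/(16\epsilon)\}\rfloor$ copies of a uniformly random record $z$, so that $\OPT(x)\le k\le W$. The number of edges of a fixed tree that $z$ separates is binomial with parameters $n-1$ and $1/2$. It is at most $(n-1)/4$ with probability at most $e^{-(n-1)/8}$.

This bound applies to the output on the empty database, which is independent of $z$. By (F2), the probability for the output on $x$ is at most $e^{k\epsilon-(n-1)/8}\le1/e$. The expected error is thus at least $k\big((1-1/e)(n-1)/4-1\big)$.\fin
\end{preuve}

Together with~\eqref{eq:trivial}, (F3) and the guarantee of \textsc{PAMST}, this determines the optimal error under all three notions. The table assumes that $n$ is large and, in the last two rows, that $0<\delta\le\epsilon/n$. It omits factors polylogarithmic in $n$ and $1/\delta$.

\begin{center}
\begin{tabular}{|l|c|}\hline
Privacy notion & Optimal error when $\OPT\le W$\\\hline\hline
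Pure, for records or for $\ell_\infty$ & $\min\{nW,\ n^2/\epsilon\}$\\\hline
Approximate, for $\ell_\infty$ & $\min\{nW,\ n^{3/2}/\epsilon\}$\\\hline
Approximate, for records & $\min\{nW,\ n^{9/7}W^{1/7}/\epsilon^{6/7},\ n^{3/2}/\epsilon\}$\\\hline
\end{tabular}
\end{center}

For constant $\epsilon$ and any fixed $\eta>0$, the last row is polynomially smaller than the other two throughout $n^{1/3+\eta}\le W\le n^{3/2-\eta}$. The ratio between the last two rows is largest at $W=\sqrt n$, where it is $n^{1/7}$.

\chapter*{Conclusion}

On disagreement graphs, \textsc{PAMST} cannot be improved by more than a logarithmic factor under pure privacy, even when the optimal tree is light: the better of \textsc{PAMST} and a fixed tree is nearly optimal for every $W$. Under approximate privacy, the $\ell_\infty$ definition is the obstacle. Protecting the records directly gives an error that grows as the seventh root of the optimal weight, between the Boneh--Shaw threshold $W=n^{1/3}/\epsilon$ and the threshold $W=n^{3/2}/\epsilon$. No private algorithm with $\delta\le\epsilon/n$ does better by more than polylogarithmic factors.

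The results are asymptotic, the constants have not been optimized, and we report no experiments. For a given $W$, Theorems~\ref{th:up} and~\ref{th:low} differ by a factor $O(\log^4n\,\log(1/\delta))$. Closing this gap remains open. So do the corresponding questions for incomplete topologies and for other similarities, such as partial correlation or mutual information.

\begin{thebibliography}{GKKMS24}\small

\bibitem[ADDJS93]{ADDJS93} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. \emph{Discrete \& Computational Geometry}, 9, 1993.

\bibitem[BS98]{BS98} D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem[BUV14]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem[CL23]{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.

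\bibitem[DR14]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[DSSUV15]{DSSUV15} C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

\bibitem[FZ21]{FZ21} V. Feldman and T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.

\bibitem[GKKMS24]{GKKMS24} B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. arXiv:2405.18534, 2024.

\bibitem[GLMRT10]{GLMRT10} A. Gupta, K. Ligett, F. McSherry, A. Roth and K. Talwar. Differentially private combinatorial optimization. \emph{SODA}, 2010.

\bibitem[HT25]{HT25} R. Hlad\'ik and J. T\v{e}tek. Near-universally-optimal differentially private minimum spanning trees. \emph{FORC}, 2025.

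\bibitem[IPR26]{IPR26} J. Imola, R. Pagh and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

\bibitem[KMS21]{KMS21} H. Kaplan, Y. Mansour and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.

\bibitem[Mir17]{Mir17} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.

\bibitem[MMS21]{MMS21} R. McKenna, G. Miklau and D. Sheldon. Winning the NIST contest: a scalable and general approach to differentially private synthetic data. \emph{Journal of Privacy and Confidentiality}, 11(3), 2021.

\bibitem[MT07]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem[Pin18]{Pin18} R. Pinot. Minimum spanning tree release under differential privacy constraints. arXiv:1801.06423, 2018.

\bibitem[PMY+18]{PMY18} R. Pinot, A. Morvan, F. Yger, C. Gouy-Pailler and J. Atif. Graph-based clustering under differential privacy. \emph{UAI}, 2018.

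\bibitem[PR24]{PR24} R. Pagh and L. Retschmeier. Faster private minimum spanning trees. arXiv:2408.06997, 2024.

\bibitem[PRWZ25]{PRWZ25} R. Pagh, L. Retschmeier, H. Wu and H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. \emph{PODS}, 2025.

\bibitem[PTU24]{PTU24} N. Peter, E. Tsfadia and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. \emph{COLT}, 2024.

\bibitem[Sea16]{Sea16} A. Sealfon. Shortest paths and distances with differential privacy. \emph{PODS}, 2016.

\bibitem[SU17]{SU17} T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. \emph{FOCS}, 2017.

\bibitem[Tar08]{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM}, 55(2), 2008.

\bibitem[ZEFD26]{ZEFD26} Z. Zou, A. Epasto, C. Fan and R. Das. Differentially private minimum spanning tree in Euclidean graphs. \emph{AISTATS}, PMLR 300, 2026.

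\end{thebibliography}
\end{document}
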